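\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bD}{\bm{D}}
\newcommand{\bE}{\bm{E}}\newcommand{\bG}{\bm{G}}\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}\newcommand{\bJ}{\bm{J}}\newcommand{\bK}{\bm{K}}
\newcommand{\bN}{\bm{N}}\newcommand{\bQ}{\bm{Q}}\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}\newcommand{\bV}{\bm{V}}\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}\newcommand{\bY}{\bm{Y}}\newcommand{\bZ}{\bm{Z}}
\newcommand{\be}{\bm{e}}\newcommand{\bu}{\bm{u}}\newcommand{\bv}{\bm{v}}
\newcommand{\mL}{\mathcal{L}}\newcommand{\mW}{\mathcal{W}}\newcommand{\mK}{\mathcal{K}}
\newcommand{\Wpt}{\bW_{\mathrm{pt}}}
\newcommand{\Pn}[1]{\bm{P}_{#1}^{\mathrm{null}}}
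\newcommand{\nF}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\gmin}{\gamma_{\min}}\newcommand{\gmax}{\gamma_{\max}}

\title{A Short Proof of Linear Convergence\\ for Discretized ODELoRA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank adaptation (LoRA) fine-tunes a weight matrix through a product of two thin factors. The ODELoRA method of Gao and Tan trains these factors by applying Euler or Runge--Kutta schemes to a differential equation, and their main theorem gives linear convergence for strongly convex objectives. Its proof rests on perturbation estimates for pseudoinverses, projectors, and a Sylvester equation. We give a short, self-contained proof that needs none of them and does not use continuity of the vector field. A single inequality, applied twice, shows that all stages of a step have comparable descent rates and that the step decreases the objective. We obtain the same contraction factor for every step size $h\le 1/(20(M+L/\gmin))$, where $M$ is the smoothness constant, $L$ bounds the gradient, and $\gmin$ bounds the Gram matrices of the factors from below. A $2\times2$ example shows that the term $L/\gmin$ cannot be dropped.
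\end{abstract}

\section{Introduction}

Low-rank adaptation (LoRA)~\cite{hu} is a standard way to fine-tune a large model at low cost. It freezes each pre-trained weight matrix and learns an additive correction $\bB\bA$ of small rank. Since the model depends on the factors only through their product, several optimizers are designed around that product. Zhang and Pilanci~\cite{zhang} precondition the gradient of each factor by the Gram matrix of the other. Wang et al.~\cite{lorapro} introduced LoRA-Pro, whose update is the best first-order approximation to a step of full fine-tuning. Castin et al.~\cite{castin} rebalance the factors after each step.

Gao and Tan~\cite{gao} proposed ODELoRA, an ordinary differential equation (ODE) that moves the product as LoRA-Pro does while preserving the balance of the factors. Their main convergence result~\cite[Theorem~3]{gao} says that the Euler method and the Runge--Kutta methods of orders two and four (RK2 and RK4) converge linearly on strongly convex objectives. The only proof we know is theirs. It first bounds the Lipschitz constant of the solution of a Sylvester equation and then that of the vector field, so that a Runge--Kutta step can be treated as a perturbed Euler step. These estimates take several pages.

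In this paper, we prove the theorem without estimating any difference of two values of the vector field. We make three contributions.
\begin{enumerate}[label=(\arabic*)]
\item We observe that the Sylvester correction can only shorten the update. This replaces all estimates for the solution of that equation.
\item We derive linear convergence for the three solvers at once from one inequality. The step size is explicit, and does not depend on an upper bound for the factors or on the angle parameter $\varepsilon$.
\item We clarify the step size condition $h\le C/M$ of~\cite{gao}. It holds with $C$ independent of $M$ when $M$ is bounded below, as the original proof tacitly assumes, and it fails without such a bound.
\end{enumerate}

Section~\ref{sec:pre} recalls the method, Section~\ref{sec:arg} explains the argument, Section~\ref{sec:thm} states the results, and Section~\ref{sec:con} concludes. The whole proof of the convergence theorem consists of Lemma~\ref{lem} and Appendix~\ref{app:main}. Appendix~\ref{app:form} only concerns the wording of the hypotheses.

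\section{Preliminaries}\label{sec:pre}

This section fixes notation and describes ODELoRA and its solvers.

\subsection{Notation}

We write $\langle\cdot,\cdot\rangle$ and $\nF{\cdot}$ for the Frobenius inner product and norm, both for matrices and for pairs $\bZ=(\bA,\bB)\in\mathbb{R}^{r\times n}\times\mathbb{R}^{m\times r}$. The spectral norm is $\|\cdot\|$. Pairs carry the symmetric bilinear product
\[
(\bA,\bB)\diamond(\bA',\bB'):=\bB\bA'+\bB'\bA ,
\]
and the Cauchy--Schwarz inequality gives $\nF{\bZ\diamond\bZ'}\le\nF{\bZ}\nF{\bZ'}$.

\subsection{Low-Rank Adaptation and ODELoRA}

Given a differentiable objective $\mL$ and pre-trained weights $\Wpt$, LoRA minimizes $\mL(\bW(\bZ))$, where $\bW(\bZ):=\Wpt+\bB\bA=\Wpt+\frac12\bZ\diamond\bZ$. Factoring a difference of squares, we have
\begin{equation}\label{eq:mid}
\bW(\bZ')-\bW(\bZ)=\tfrac12(\bZ+\bZ')\diamond(\bZ'-\bZ).
\end{equation}
Suppose that both factors have rank $r$, and put $\bG=\nabla\mL(\bW(\bZ))$. Let $\Pn{\bA}=\bI-\bA^\top(\bA\bA^\top)^{-1}\bA$ and $\Pn{\bB}=\bI-\bB(\bB^\top\bB)^{-1}\bB^\top$, and set
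\[
\bJ=-(\bB^\top\bB)^{-1}\bB^\top\bG,\qquad \bK=-\Pn{\bB}\bG\bA^\top(\bA\bA^\top)^{-1}.
\]
ODELoRA is the equation $d\bZ/dt=F(\bZ)$ with
\[
F(\bZ)=(\bJ+\bX\bA,\ \bK-\bB\bX),
\]
where $\bX$ solves the Sylvester equation
\begin{equation}\label{eq:syl}
\bH\bX+\bX\bH=-\bJ\bA^\top-\bA\bJ^\top,\qquad \bH=\bA\bA^\top+\bB^\top\bB .
\end{equation}
Diagonalizing $\bH\succ0$ shows that $\bX$ exists, is unique, and is symmetric.

\subsection{Numerical Solvers}

With step size $h>0$, each of the solvers computes
\[
\bZ^{(j)}=\bZ_t+h\sum_{0\le i<j}a_{ji}F(\bZ^{(i)})\quad(0\le j\le s),\qquad \bZ_{t+1}=\bZ^{(s)}.
\]
The rows of coefficients are $(1)$ for Euler; $(1)$, $(\frac12,\frac12)$ for RK2; and $(\frac12)$, $(0,\frac12)$, $(0,0,1)$, $(\frac16,\frac13,\frac13,\frac16)$ for RK4. We use only that
\begin{equation}\label{eq:rk}
a_{ji}\ge0,\qquad \sum_i a_{ji}\le1,\qquad \sum_i a_{si}=1 .
\end{equation}
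We abbreviate $\bW_t=\bW(\bZ_t)$, $\mL_t=\mL(\bW_t)$, and $\nabla\mL_t=\nabla\mL(\bW_t)$.

\section{The Proposed Argument}\label{sec:arg}

We describe the idea of the proof, establish the pointwise facts about $F$ that it needs, and compare it with earlier work.

\subsection{Motivation}

Along the exact flow, the weight matrix has velocity $\bD=\bZ\diamond F(\bZ)$. As we check below, $\bD$ is an orthogonal projection of $-\bG$, so the objective falls at the rate $\nF{\bD}^2$. Each Runge--Kutta slope is therefore a descent direction at its own stage. We hold the slope fixed and move the base point. The slope keeps nearly the same descent rate, and checking this involves only the bilinear product and $\nabla\mL$.

It remains to show that no stage has a small rate. For this we try the slope of the fastest stage at every other stage. It is a good direction there too, and an orthogonal projection of $-\bG$ does at least as well as any other tangent direction of the same length.

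\subsection{Two Properties of the Vector Field}

Let $\Pi_{\bZ}(\bS)=\bS-\Pn{\bB}\bS\Pn{\bA}$. This is an orthogonal projector on $\mathbb{R}^{m\times n}$. It fixes every matrix $\bZ\diamond\bZ'$, because $\Pn{\bB}\bB=0$ and $\bA\Pn{\bA}=0$.

\begin{lemma}\label{lem}
If $\bA\bA^\top\succeq\gamma\bI$ and $\bB^\top\bB\succeq\gamma\bI$ with $\gamma>0$, then $\bD=\bZ\diamond F(\bZ)$ satisfies
\[
\bD=-\Pi_{\bZ}(\bG)\qquad\text{and}\qquad \gamma\nF{F(\bZ)}^2\le\nF{\bD}^2 .
\]
\end{lemma}

\begin{proof}
Write $F(\bZ)=\bV+\bN$ with $\bV=(\bJ,\bK)$ and $\bN=(\bX\bA,-\bB\bX)$. Since $\bZ\diamond\bN=0$,
\[
\bD=\bB\bJ+\bK\bA=-(\bI-\Pn{\bB})\bG-\Pn{\bB}\bG(\bI-\Pn{\bA})=-\Pi_{\bZ}(\bG).
\]
Since $\bB^\top\bK=0$, we have $\nF{\bD}^2=\nF{\bB\bJ}^2+\nF{\bK\bA}^2\ge\gamma\nF{\bV}^2$. Taking the inner product of \eqref{eq:syl} with $\bX/2$, and using $\bB^\top\bK=0$ again, gives $\nF{\bN}^2=-\langle\bJ,\bX\bA\rangle=-\langle\bV,\bN\rangle$. Hence $\nF{F(\bZ)}^2=\nF{\bV}^2-\nF{\bN}^2\le\nF{\bV}^2$.
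\end{proof}

\subsection{Relations to Other Analyses}

The operator $\Pi_{\bZ}$ is the usual tangent projector for matrices of fixed rank~\cite{koch}, and the first identity of Lemma~\ref{lem} is already in~\cite{gao}. Sylvester equations are also known to arise from least-squares choices of $\bX$; see~\cite{lorapro} and the minimum-norm update of Wang and Zhang~\cite[Proposition~A.11]{prism}. The second part of the lemma reads \eqref{eq:syl} in the same way.

Measuring descent by the projected gradient is standard in low-rank optimization~\cite{schneider,olikier}. The closest such result is due to Andriianov et al.~\cite[Theorem~6]{tsd}, who prove convergence to stationarity for LoRA-Pro under a lower bound on the factors. That method has one stage and $\bX=0$. Runge--Kutta methods for gradient systems were studied by Humphries and Stuart~\cite{humphries}, and Hairer and Lubich~\cite{hairer} proved energy decay for algebraically stable methods, a class that excludes the explicit solvers considered here. Our last step, from sufficient decrease to a linear rate, is Polyak's argument~\cite{polyak}, as in~\cite{gao}. What we add is the comparison of stages through the fastest one, which makes regularity of $F$ unnecessary.

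\section{Theoretical Analysis}\label{sec:thm}

We state the convergence theorem and then compare its wording with that of~\cite{gao}.

\subsection{Linear Convergence under Strongly Convex Objectives}

Fix $0<\gmin\le\gmax$. Call $\bZ$ \emph{feasible} if the eigenvalues of $\bA\bA^\top$ and $\bB^\top\bB$ lie in $[\gmin,\gmax]$, and let $\mW=\{\bW(\bZ):\bZ\text{ feasible}\}$. We state the assumptions of~\cite{gao} in the form in which the proof there uses them, omitting the low rank of the optimal correction, which we do not need.

\begin{assumption}\label{as1}
The objective has a minimizer $\bW^\star$, with value $\mL^\star$, and there are $\mu,M,L>0$ such that:
\begin{enumerate}
\item $\mL(\bW)\ge\mL(\bW')+\langle\nabla\mL(\bW'),\bW-\bW'\rangle+\frac\mu2\nF{\bW-\bW'}^2$ for $\bW\in\mW\cup\{\bW^\star\}$ and $\bW'\in\mW$.
\item $\nF{\nabla\mL(\bW)-\nabla\mL(\bW')}\le M\nF{\bW-\bW'}$ for $\bW,\bW'\in\mW$.
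\item $\mL$ is $L$-Lipschitz, in the sense that $\nF{\nabla\mL(\bW)}\le L$ for $\bW\in\mW$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as2}
All iterates $\bZ_t=(\bA_t,\bB_t)$ and all intermediate stages are feasible.
\end{assumption}

\begin{theorem}\label{thm}
Let $\{\bZ_t\}_{t\ge0}$ be generated by Euler, RK2, or RK4. Suppose that Assumptions~\ref{as1} and~\ref{as2} hold and that, for some $\varepsilon\in[0,1)$ and all $t\ge0$,
\begin{equation}\label{eq:angle}
\langle\Pn{\bB_t}\nabla\mL_t\,\Pn{\bA_t},\nabla\mL_t\rangle\le\varepsilon\nF{\nabla\mL_t}^2 .
\end{equation}
If the step size satisfies
\begin{equation}\label{eq:step}
h\,(M+L/\gmin)\le\tfrac1{20},
\end{equation}
then for all $t\ge0$,
\begin{equation}\label{eq:rate}
\mL_t-\mL^\star\le\bigl(1-(1-\varepsilon)\mu h\bigr)^t(\mL_0-\mL^\star).
\end{equation}
In particular, for $M\ge1$ it suffices that $h\le C/M$, where $C^{-1}=20(1+L/\gmin)$.
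\end{theorem}

Appendix~\ref{app:main} contains the proof. The contraction factor is exactly that of~\cite[Theorem~3]{gao}. The step size obtained in~\cite[Appendix~B.2]{gao} is proportional to $1-\varepsilon$ and shrinks with powers of $\gmax/\gmin$. Neither quantity appears in \eqref{eq:step}.

\subsection{Comparison with the Original Statement}

The statement in~\cite{gao} asks for $h\le C/M$, with $C$ depending only on $L$, $\gmin$, and $\gmax$, and mentions no lower bound on $M$. The normalization $M\ge1$ excludes no objective, since $M$ can be increased, and any other lower bound $M\ge M_0>0$ gives $C^{-1}=20(1+L/(M_0\gmin))$. The original proof uses such a bound when it treats a Lipschitz constant of the form $c_1L+c_2M$ as $\mathcal{O}(M)$. We do not claim a constant $C$ that is uniform as $M\to0$, because there is none.

\begin{proposition}\label{prop:ex}
Let $L=3$, $\gmin=\frac12$, and $\gmax=2$. For each of the three solvers and every sufficiently small $M>0$, there is an instance with $h\le3$ and $\operatorname{rank}(\bW^\star-\Wpt)=r$ in which Assumptions~\ref{as1} and~\ref{as2} and condition \eqref{eq:angle} hold, but \eqref{eq:rate} fails.
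\end{proposition}

There is one other difference in wording. In~\cite{gao} the objective is taken to be strongly convex, but Condition~1 is printed only for pairs in $\mW$, and Condition~3 is printed in terms of function values. As $\mW$ may have empty interior, this is formally weaker than Assumption~\ref{as1}. Our proof covers that reading too.

\begin{proposition}\label{prop:lit}
Let $\mL$ be convex. Require Condition~1 only on $\mW$, and replace Condition~3 by $|\mL(\bW)-\mL(\bW')|\le L\nF{\bW-\bW'}$ on $\mW$. Put $\kappa=\gmax/\gmin$. Then Theorem~\ref{thm} holds with $L'=3\kappa(L+4M\gmax)$ in place of $L$. For $M\ge1$ one may take $C^{-1}=20(1+12\kappa^2+3\kappa L/\gmin)$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:form}.

\section{Conclusion and Discussions}\label{sec:con}

Linear convergence of discretized ODELoRA follows from bilinearity and two pointwise facts: the weight velocity is an orthogonal projection of the negative gradient, and it controls the factor velocity. The proof thus applies to every scheme satisfying \eqref{eq:rk}, and to every rule for choosing $\bX$, continuous or not, that does not lengthen the update $(\bJ,\bK)$. As in~\cite{gao}, feasibility and \eqref{eq:angle} are assumed along the trajectory. We have not optimized the constant $20$, and the argument does not explain why RK4 tolerates larger steps than Euler in the experiments of~\cite{gao}.

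\begin{thebibliography}{99}
\bibitem{tsd} D.~Andriianov, A.~Veprikov, and A.~Beznosikov. LoRA-TSD: Tangent-space spectral descent for LoRA via Muon-style updates. arXiv:2609.02734, 2026.
\bibitem{castin} V.~Castin, K.~Nadjahi, P.~Ablin, and G.~Peyr\'e. Balanced LoRA: Removing parameter invariance to accelerate convergence. arXiv:2605.31484, 2026.
\bibitem{gao} Y.~Gao and V.~Y.~F. Tan. ODELoRA: Training low-rank adaptation by solving ordinary differential equations. arXiv:2602.07479, 2026.
\bibitem{his} E.~Hairer, A.~Iserles, and J.~M. Sanz-Serna. Equilibria of Runge--Kutta methods. \emph{Numer. Math.}, 58:243--254, 1990.
\bibitem{hairer} E.~Hairer and C.~Lubich. Energy-diminishing integration of gradient systems. \emph{IMA J. Numer. Anal.}, 34(2):452--461, 2014.
\bibitem{hu} E.~J. Hu et al. LoRA: Low-rank adaptation of large language models. In \emph{ICLR}, 2022.
\bibitem{humphries} A.~R. Humphries and A.~M. Stuart. Runge--Kutta methods for dissipative and gradient dynamical systems. \emph{SIAM J. Numer. Anal.}, 31(5):1452--1485, 1994.
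\bibitem{koch} O.~Koch and C.~Lubich. Dynamical low-rank approximation. \emph{SIAM J. Matrix Anal. Appl.}, 29(2):434--454, 2007.
\bibitem{olikier} G.~Olikier, A.~Uschmajew, and B.~Vandereycken. Gauss--Southwell type descent methods for low-rank matrix optimization. arXiv:2306.00897, 2023.
\bibitem{polyak} B.~T. Polyak. Gradient methods for the minimisation of functionals. \emph{USSR Comput. Math. Math. Phys.}, 3(4):864--878, 1963.
\bibitem{schneider} R.~Schneider and A.~Uschmajew. Convergence results for projected line-search methods on varieties of low-rank matrices via \L ojasiewicz inequality. \emph{SIAM J. Optim.}, 25(1):622--646, 2015.
\bibitem{prism} S.~Wang and X.~Zhang. PRISM: Gauge-invariant tangent-space differentially private LoRA. arXiv:2606.00944, 2026.
\bibitem{lorapro} Z.~Wang, J.~Liang, R.~He, Z.~Wang, and T.~Tan. LoRA-Pro: Are low-rank adapters properly optimized? In \emph{ICLR}, 2025.
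\bibitem{zhang} F.~Zhang and M.~Pilanci. Riemannian preconditioned LoRA for fine-tuning foundation models. In \emph{ICML}, 2024.
\end{thebibliography}

\appendix

\section{Proof for Theorem~\ref{thm}}\label{app:main}

Fix $t$. For $j\le s$ let $\bG_j=\nabla\mL(\bW(\bZ^{(j)}))$, and for $i<s$ let
\[
F_i=F(\bZ^{(i)}),\qquad \bD_i=\bZ^{(i)}\diamond F_i,\qquad p_i=\nF{\bD_i},\qquad p=\max_{i<s}p_i .
\]
By Lemma~\ref{lem}, $\langle\bG_i,\bD_i\rangle=-p_i^2$, $\ p\le L$, and $\nF{F_i}\le p/\sqrt{\gmin}$. So the convex set
\[
\mK=\bZ_t+h\operatorname{conv}\{0,F_0,\dots,F_{s-1}\}
\]
has diameter at most $2hp/\sqrt{\gmin}$. By \eqref{eq:rk}, it contains every $\bZ^{(j)}$ and every midpoint $\bY_j=\frac12(\bZ_t+\bZ^{(j)})$.

\paragraph{The key inequality.}
Let $\bY\in\mK$. The matrix $\bE=\bY\diamond F_i-\bD_i=(\bY-\bZ^{(i)})\diamond F_i$ has Frobenius norm at most $2hp^2/\gmin$, so
\begin{equation}\label{eq:err}
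\nF{\bE}\le\frac{2hL}{\gmin}\,p,\qquad |\langle\bG_j,\bE\rangle|\le\frac{2hL}{\gmin}\,p^2 .
\end{equation}
By \eqref{eq:step}, the first bound gives $\nF{\bY\diamond F_i}\le1.1p$. By \eqref{eq:mid},
\begin{equation}\label{eq:incr}
\bW(\bZ^{(j)})-\bW_t=h\sum_i a_{ji}\,\bY_j\diamond F_i .
\end{equation}
This has norm at most $1.1hp$, so $\nF{\bG_j-\bG_i}\le2.2hMp$. Hence, for all $\bY\in\mK$, $i<s$, and $j\le s$,
\begin{equation}\label{eq:key}
\begin{split}
\langle\bG_j,\bY\diamond F_i\rangle
&=-p_i^2+\langle\bG_j-\bG_i,\bD_i\rangle+\langle\bG_j,\bE\rangle\\
&\le-p_i^2+2.2h(M+L/\gmin)\,p^2\ \le\ -p_i^2+0.11p^2 .
\end{split}
\end{equation}

\paragraph{All stages have comparable rates.}
Choose $i$ with $p_i=p$, and let $j<s$. The orthogonal projector $\Pi_{\bZ^{(j)}}$ fixes $\bZ^{(j)}\diamond F_i$ and sends $-\bG_j$ to $\bD_j$. Thus \eqref{eq:key} with $\bY=\bZ^{(j)}$ gives
\[
0.89p^2\le-\langle\bG_j,\bZ^{(j)}\diamond F_i\rangle=\langle\bD_j,\bZ^{(j)}\diamond F_i\rangle\le1.1\,p_j\,p .
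\]
Therefore $p_j\ge0.8p$ for all $j<s$ (trivially so if $p=0$).

\paragraph{The step decreases the objective.}
Apply Condition~1, then \eqref{eq:incr}, and then \eqref{eq:key} with $j=s$ and $\bY=\bY_s$:
\begin{equation}\label{eq:dec}
\begin{split}
\mL_{t+1}-\mL_t\le\langle\bG_s,\bW_{t+1}-\bW_t\rangle
&=h\sum_i a_{si}\langle\bG_s,\bY_s\diamond F_i\rangle\\
&\le-(0.64-0.11)hp^2\le-\frac h2\,p_0^2 .
\end{split}
\end{equation}
By Lemma~\ref{lem} and \eqref{eq:angle}, $p_0^2\ge(1-\varepsilon)\nF{\nabla\mL_t}^2$. By Condition~1,
\[
\mL_t-\mL^\star\le\langle\nabla\mL_t,\bW_t-\bW^\star\rangle-\frac\mu2\nF{\bW_t-\bW^\star}^2\le\frac1{2\mu}\nF{\nabla\mL_t}^2 .
\]
Together these give $\mL_{t+1}-\mL^\star\le(1-(1-\varepsilon)\mu h)(\mL_t-\mL^\star)$. The factor is positive because $\mu\le M$, and \eqref{eq:rate} follows by iteration. \qed

\section{Proofs for the Comparison with the Original Statement}\label{app:form}

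\subsection{Proof for Proposition~\ref{prop:ex}}

Take $m=n=2$, $r=1$, $\Wpt=0$, $M<\frac13$, and $\mL(\bW)=\frac M2\nF{\bW}^2+W_{22}$. Conditions~1 and~2 hold everywhere with $\mu=M$, and $\bW^\star=-\be_2\be_2^\top/M$. The gradient has norm at most $3$ on the ball $\nF{\bW}\le2$, which contains $\mW$, so both forms of Condition~3 hold.

It suffices to find a fixed point or periodic orbit of the solver, with feasible stages, on which $F\ne0$. Indeed, by Lemma~\ref{lem} the projected gradient is then nonzero at each of the finitely many iterates. So \eqref{eq:angle} holds for some $\varepsilon<1$, while $\mL_t-\mL^\star$ does not tend to zero. (Spurious fixed points of Runge--Kutta methods are a known phenomenon~\cite{his}.)

For $\bZ=(\bu^\top,\bu)$ and $\rho=\bu^\top\bu$, equation \eqref{eq:syl} gives $\bX=\frac12(M+u_2^2/\rho^2)$. Hence $F(\bZ)=(f(\bu)^\top,f(\bu))$ with
\[
f(\bu)=\tfrac12\bigl(u_2^2/\rho^2-M\bigr)\bu-(u_2/\rho)\,\be_2 .
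\]
At $\bu_\pm=(\sqrt{1-M},\pm\sqrt M)^\top$ we have $f(\bu_\pm)=\mp\sqrt M\be_2$. With $h=2$, Euler swaps $\bu_+$ and $\bu_-$, and RK2 fixes $\bu_+$, its intermediate stage being $\bu_-$.

For RK4, write $\bu=(x,\sqrt M y)^\top$. The ODE becomes $\dot x=Mg_1$, $\dot y=g_2$, where $\rho=x^2+My^2$ and
\[
g_1=\tfrac x2\bigl(y^2/\rho^2-1\bigr),\qquad g_2=\tfrac{My}2\bigl(y^2/\rho^2-1\bigr)-y/\rho .
\]
The point $(1,y)$ is fixed if the averages of $g_1$ and $g_2$ over the stages, with weights $a_{4i}$, both vanish. These averages are smooth in $(y,h,M)$ near $M=0$. At $M=0$ the stages are $(1,y\pi_i(h))$ for polynomials $\pi_i$ with $\pi_0=1$, and the two equations read
\[
y^2\sum_i a_{4i}\pi_i(h)^2=1,\qquad y\,q(h)=0,\qquad\text{where } q(h)=1-\frac h2+\frac{h^2}6-\frac{h^3}{24}.
\]
Since $q(2)>0>q(3)$ and $q'<0$, there is a solution with $y>0$ and $h\in(2,3)$. The Jacobian in $(y,h)$ is triangular and invertible there. By the implicit function theorem the solution persists for small $M>0$, with $\rho$ near $1$ at all stages and $g_2\neq0$ at the fixed point. \qed

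\subsection{Proof for Proposition~\ref{prop:lit}}

We first show that $\|\nabla\mL\|\le\Lambda:=L+4M\gmax$ on $\mW$. Translate so that $\Wpt=0$. Then $\mW$ is invariant under multiplication by orthogonal matrices on either side. Let $\bW\in\mW$, let $\sigma=\|\bW\|\le\gmax$, and let $\bu,\bv$ be unit vectors. Choose $\bQ$ and $\bR$, each a reflection in a hyperplane or the identity, that send a leading pair of singular vectors of $\bW$ to $\bu$ and $\bv$. Then $\mW$ contains
\[
\bW'=\bQ\bW\bR^\top\qquad\text{and}\qquad \bW''=(\bI-2\bu\bu^\top)\bW'=\bW'-2\sigma\bu\bv^\top ,
\]
and $\nF{\bW'-\bW}\le4\sigma$. By convexity, $-2\sigma\bu^\top\nabla\mL(\bW')\bv\le\mL(\bW'')-\mL(\bW')\le2\sigma L$. Condition~2 now gives $-\bu^\top\nabla\mL(\bW)\bv\le\Lambda$, as claimed.

Appendix~\ref{app:main} uses Condition~3 only to obtain \eqref{eq:err}, so we check \eqref{eq:err} with $L'=3\kappa\Lambda$. The second bound follows from $|\langle\bG_j,\bE\rangle|\le\|\bG_j\|\,\nF{\bY-\bZ^{(i)}}\nF{F_i}$. For the first, evaluate \eqref{eq:syl} as a quadratic form on unit eigenvectors of $\bX$ to get $4\gmin\|\bX\|\le2\Lambda\sqrt\kappa$. Both components of each slope therefore have spectral norm at most $(1+\kappa/2)\Lambda/\sqrt{\gmin}\le L'/(2\sqrt{\gmin})$. Those of $\bY-\bZ^{(i)}$ then have spectral norm at most $hL'/\sqrt{\gmin}$, so
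\[
\nF{\bE}\le\frac{2hL'}{\sqrt{\gmin}}\nF{F_i}\le\frac{2hL'}{\gmin}\,p .
\]

Thus \eqref{eq:dec} holds, since its proof uses Condition~1 only on $\mW$. Summing \eqref{eq:dec} over $t$ and using \eqref{eq:angle} shows that $\nabla\mL_t\to0$. The compact set $\mW$ therefore contains a zero of $\nabla\mL$, which is a global minimizer by convexity. Taking this point as $\bW^\star$, we finish as in Appendix~\ref{app:main}. \qed

\end{document}
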